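# Escaping Latent Traps with Distant Exits: Sharp Depth and Sojourn Bounds for Episodic Kernel Repulsion

Claude

*Autonomous unpublished manuscript*

## Abstract

Episodic Kernel Repulsion (EKR) penalises a plan, with weight $\lambda$, for ending near its $K$ nearest remembered states. Its existing guarantee needs an exit from the trap to be on offer at every step, and covers only depths below $\lambda/K$. We bound the sojourn when the exit is $L$ moves away, for EKR without its novelty gate and a planner that resolves short moves accurately. With a narrow kernel and polynomially many neighbours, EKR leaves traps of depth up to any fixed fraction of $\lambda$ in polynomial time. The threshold $\lambda$ is optimal. For arbitrary $K$ and bandwidth, on spaces with no gaps in scale, the sojourn is at most $e^{O(L/K)}$ times a polynomial. A matching construction shows that the worst-case sojourn is $e^{\Theta(L/K)}$ and the guaranteed depth is $\lambda e^{-\Theta(L/K)}$, up to polynomial factors. With the gate and $K\ge2$, the sojourn can be infinite.

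## 1 Introduction

A planner that minimises latent distance to a goal can stall where every way forward first raises that distance. Zhao et al. (2026) call such regions *latent traps* and counter them with EKR, a cost term that repels plans from visited states. Their bounded-sojourn theorem (Thm. A.2) limits the time spent in a trap by its packing number, with or without the novelty gate that filters the memory.

That theorem rests on their assumption (A2): from *every* state reached in the trap, some candidate leaves in *one* step at small extra cost. This excludes any dead end longer than a move. The assumption also forces the depth below $\lambda/K$, so the guarantee weakens as $K$ grows. The authors point out both restrictions.

Distant exits raise a new difficulty. The agent can be surrounded by its own trail, so that the repulsion itself becomes a barrier. Since the repulsion is at most $1$, it may saturate before the agent gets through. We show that such barriers grow slowly with the distance from the exit, and more slowly for larger $K$.

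**Contributions.** Below, $\mathcal P(\mathcal U,r)$ is the packing number of the trap, and $V$ is its value at the scale of one move. Constants and polynomial degrees may depend on the doubling dimension, but not on the latent dimension.

- **Adjacent exits.** In the ungated setting of Zhao et al., a short argument raises the depth capacity from $\lambda/K$ to $\lambda$ (Prop. 4.3).
- **Distant exits at full depth.** No exit need be on offer. With a narrow kernel and $K$ of order $L^2V$, an agent starting with a short history leaves traps of depth $(1-2\mu)\lambda$ in polynomial time, for any fixed $\mu>0$ (Thm. 4.5).
- **Every neighbour count.** For all $K$ and all bandwidths the sojourn is essentially at most $K\mathcal P(\mathcal U,r)$, where $r$ shrinks like $e^{-O(L/K)}$ up to polynomial factors (Thm. 4.6).
- **Tightness.** The depth $\lambda$ and the exponent $L/K$ cannot be improved, and the gate cannot be kept (Prop. 4.1, Thm. 4.9).

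## 2 Related Work

**Memory in planning costs.** The closest work is Zhao et al. (2026), whose model and final packing count we adopt. Lin et al. (2026) repel plans from stalled states and prove that their penalty is local and vanishes at the goal. Zheng and Mei (2025) prove finite-time escape from a ball, with high probability, when a memory force dominates the base gradient. We treat traps many kernel widths long, in which the memory also pushes the agent back.

**Real-time search and covering.** LRTA\* (Korf, 1990) and CMAX (Vemula et al., 2020) reach a goal by backing up value estimates. Ant algorithms cover graphs and continuous domains with designed marking rules (Wagner et al., 1999; Osherovich et al., 2008). From that literature we take the strategy of bounding neighbouring marks and summing along a path. Simply moving to the least visited neighbour can take exponential time (Koenig et al., 2001; Akash et al., 2017). EKR has no backups, and its marks overlap and saturate, so the bound on neighbouring marks needs a different proof.

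**Greedy kernel methods.** Metadynamics (Laio and Parrinello, 2002) fills wells with Gaussian hills. Kernel herding (Chen et al., 2010) and farthest-point traversal (Gonzalez, 1985) place repelling points, but choose each from the whole domain. Our agent moves only locally. We also use two standard ideas: the top-$K$ repulsion is a form of the distance to a measure (Chazal et al., 2011), and our selection of peaks is a discrete version of the argument of Ekeland (1974).

## 3 Problem formulation

### 3.1 The planner

Real latents lie in a subset $\Omega$ of a Euclidean space. Balls $B(x,s)$ are closed. Unless stated otherwise, every real latent is stored and none is evicted, so the memory $\mathcal M_t$ is a multiset containing $z_t$.

Put $k(x)=e^{-x^2/2\sigma^2}$. Let $\rho_t(z)=\rho^\sigma_t(z)$ be the mean of the $\min(K,|\mathcal M_t|)$ largest values of $k(\|z-m\|)$ over $m\in\mathcal M_t$. As a maximum of averages of kernels, $\rho_t$ is $1/\sigma$-Lipschitz. From a finite candidate set $\mathcal A_t$, EKR selects
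$$
a_t^\star\in\arg\min_{a\in\mathcal A_t}\ \mathcal C_0(a)+\lambda c_t\,\rho_t^{\sigma_t}(\hat z(a)),\qquad z_{t+1}=\Gamma(z_t,a_t^\star). \tag{1}
$$
Here $\mathcal C_0$ is an arbitrary base cost, $c_t>0$ is its scale, $\hat z(a)$ is the predicted end latent and $\Gamma$ is the real transition. Ties are broken arbitrarily.

Fix a bounded trap $\mathcal U\subset\Omega$ and a *visit*, that is, a maximal run $z_0,\dots,z_S\in\mathcal U$ with time counted from its start. The steps $t<S$ are *stay steps*. A candidate is a *stay* if $\Gamma(z_t,a)\in\mathcal U$, and an *exit* otherwise. We write $\mathcal P(\mathcal U,r)$ for the largest size of a subset of $\mathcal U$ with all pairwise distances greater than $r$.

### 3.2 Traps with distant exits

Fix a reach $h>0$ and put $V=\mathcal P(\mathcal U,h)$. Let $\Omega_0$ be the set of points of $\Omega$ at distance more than $h/4$ from $\mathcal U$. Let $\Omega_{j+1}$ be the set of points of $\Omega$ within $h/2$ of some point of $\Omega_j$.

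**(B1) Geometry.** We have $\mathcal U\subseteq\Omega_L$. Moreover, $\Omega$ has doubling dimension $\mathfrak d$: every set $\Omega\cap B(x,s)$ is covered by $2^{\mathfrak d}$ balls of radius $s/2$.

**(B2) Short moves.** There is a function $\Phi:\Omega\to[0,\Delta]$ for which all but at most $E$ stay steps are *regular*. This means that $\sigma_t=\sigma$, that $\|\hat z(a_t^\star)-z_{t+1}\|\le\varepsilon$, and that each $y\in\Omega\cap B(z_t,h)$ has a candidate $a$ with $\|\hat z(a)-y\|\le\varepsilon$ and
$$
\frac{\mathcal C_0(a)-\mathcal C_0(a')}{c_t}\le\Phi(y)-\Phi(\Gamma(z_t,a'))+\eta\qquad\text{for all stays }a'.
$$

**(B3) History.** We have $|\mathcal M_0|\le E$. These entries may lie anywhere.

Thus $\Phi$ is the static part of the normalised cost, $\Delta$ is the total *depth*, and $\eta\ge0$ bounds the remainder over one move. One may always take $\Phi=0$ and let $\eta$ be the spread of the normalised candidate costs. We write
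$$
\chi=\eta/\lambda+2\varepsilon/\sigma .
$$
Comparing $a_t^\star$ with $a$ in (1) and using the Lipschitz bound twice gives, at each regular step,
$$
\rho_t(z_{t+1})+\frac{\Phi(z_{t+1})}{\lambda}\le\rho_t(y)+\frac{\Phi(y)}{\lambda}+\chi\qquad\text{for all }y\in\Omega\cap B(z_t,h). \tag{2}
$$
We use (B2) only through (2). The theorems therefore apply to any optimiser that attains (2).

## 4 Theoretical analysis

### 4.1 Two obstructions

**Proposition 4.1 (Depth and gate).**
(a) For every $\Delta>\lambda$, (B1)–(B3) allow $S=\infty$.
(b) Suppose that $K\ge2$ and that a gate rejects latents already in memory. Then for all $\lambda,\sigma,h$, (B1)–(B3) allow $S=\infty$ on an interval, with $L=5$ and with $\Delta$ and $\chi$ arbitrarily small.

*Proof.* (a) Let the normalised base cost of waiting at $z_0$ be lower by $\Delta$ than that of every other move. Since $0\le\rho_t\le1$, waiting is always selected.

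(b) Take $\Omega=[0,3h]$, $\mathcal U=[0,2h]$ and $z_0=0$. Let $\mathcal M_0=\{0,\delta,\dots,n\delta\}$ with $\delta\le\sigma$ and $n\delta=h$. The candidates are exact moves to a fine grid in $[0,h]$ containing $0$. The base cost increases with position at an arbitrarily small rate.

Any $x\in[0,h]$ has its two nearest entries at distances $u$ and $\delta-u$ for some $u$. Since $k$ is concave on $[0,\sigma]$, we have $k(u)+k(\delta-u)\ge k(0)+k(\delta)$. For $i\ge3$, the $i$-th nearest entry is within $(i-1)\delta$ of $x$, with equality at $x=0$. Hence $\rho_0(x)\ge\rho_0(0)$. The agent selects $0$, the gate rejects it, and the step repeats. ∎

### 4.2 Adjacent exits

**Lemma 4.2 (Counting).** If each term of a sequence in $\mathcal U$ has fewer than $j$ predecessors within distance $r$, then the sequence has at most $j\mathcal P(\mathcal U,r)$ terms.

*Proof.* Colour the terms in order with $j$ colours, avoiding the colours of predecessors within distance $r$. Each colour class is $r$-separated. ∎

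**Proposition 4.3 (Removing the factor $1/K$).** Fix $r>0$ and an integer $1\le j\le K$. Suppose that at every stay step $\|\hat z(a_t^\star)-z_{t+1}\|\le\varepsilon$, and some exit $a_e$ satisfies
$$
\frac{\mathcal C_0(a_e)-\min_{\text{stays }a}\mathcal C_0(a)}{c_t}<\lambda\Big(\frac jK e^{-(r+\varepsilon)^2/2\sigma_t^2}-\rho_t^{\sigma_t}(\hat z(a_e))\Big).
$$
Then all visits together have at most $j\mathcal P(\mathcal U,r)$ stay steps.

*Proof.* Suppose that at a stay step $j$ entries of $\mathcal M_t$ lie within $r$ of $z_{t+1}$. Then the repulsion of $a_t^\star$ is at least $(j/K)e^{-(r+\varepsilon)^2/2\sigma_t^2}$, so $a_e$ is strictly cheaper. This contradicts (1), and Lemma 4.2 applies. ∎

The case $j=1$ gives the theorem of Zhao et al. without gate or eviction. For $j=K$, the admissible depth tends to $\lambda$ when $r+\varepsilon\ll\sigma_t$ and the exit is far from the memory.

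### 4.3 Most entries are placed near a local minimum

Suppose that $z_0,\dots,z_T\in\mathcal U$. Let $\phi_0\le\dots\le\phi_T$ be functions $\Omega\to[0,A]$, where $A\ge2$. Define the *level* $\ell_t$ of the entry $z_t$, for $t\ge1$, and the *floor* $b_t$, for $t\ge0$, by
$$
\ell_t=\phi_{t-1}(z_t),\qquad b_t=\inf\{\phi_t(y):y\in\Omega\cap B(z_t,h)\}.
$$
Given $g\in(0,1]$, call $z_t$ *good* if $t\ge1$ and $\ell_t\le b_t+g$. All other entries of $\mathcal M_T$, including those of $\mathcal M_0$, are *bad*.

**Lemma 4.4 (Few bad entries).** Assume (B3), and suppose that
$$
\ell_{t+1}\le b_t+1/T \tag{3}
$$
for all but at most $E$ values of $t<T$. Then at most $2A(V+E)/g$ entries are bad.

*Proof.* Fix $\theta$. Suppose that $t<t'$ satisfy $\ell_t<\theta\le b_t$ and $\ell_{t'}<\theta\le b_{t'}$. If $\|z_t-z_{t'}\|\le h$, then $\ell_{t'}\ge\phi_t(z_{t'})\ge b_t\ge\theta$, a contradiction. So at most $V$ times satisfy $\ell_t<\theta\le b_t$. Integrating over $\theta\in[0,A]$ gives
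$$
\sum_{t=1}^T(b_t-\ell_t)_+\le VA .
$$
By (3),
$$
\sum_{t=1}^T(\ell_t-b_t)=\ell_1-b_T+\sum_{t=1}^{T-1}(\ell_{t+1}-b_t)\le A+EA+1 .
$$
Adding the two bounds gives $\sum_t(\ell_t-b_t)_+\le(V+E+1)A+1$. The number of bad entries is therefore at most $E+((V+E+1)A+1)/g$. This is at most $2A(V+E)/g$, because $V,E\ge1$ and $A\ge2$. ∎

The bound does not grow with $T$. Both theorems below also use the following two observations.

**Peaks.** In a finite family of good entries, call $z_t$ a *$\delta$-peak* if every member within $\delta$ of it has level at most $\ell_t+g$. Every member lies within $\delta A/g$ of a $\delta$-peak. To find one, keep jumping to a member within $\delta$ whose level is higher by more than $g$. There are at most $A/g$ jumps.

**Propagation.** Suppose that $\|x-x'\|\le h/2$, that $z_t\in B(x,h/4)$ is good, and that $y\in\Omega\cap B(x',h/4)$. Then $\|z_t-y\|\le h$, so
$$
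\ell_t\le\phi_t(y)+g. \tag{4}
$$

What remains in each case is to show that a ball whose good entries have low levels still contains a point where $\phi$ is low.

### 4.4 Distant exits at full depth

**Theorem 4.5 (Full depth capacity).** For each $\mathfrak d$ and $\mu\in(0,\tfrac12]$ there is a constant $C$ with the following property. Assume (B1)–(B3) and put $T=K\mathcal P(\mathcal U,\sigma\sqrt\mu)+E+1$. If
$$
\Delta\le(1-2\mu)\lambda,\qquad K\ge CL^2(V+E),\qquad h\ge C\sigma L\sqrt{\ln 2L},\qquad \chi\le1/T,
$$
then $S\le K\mathcal P(\mathcal U,\sigma\sqrt\mu)+E$.

*Proof.* Suppose that $S\ge T$. Put $r=\sigma\sqrt\mu$, so that $k(r)\ge1-\mu/2$. By doubling, any set $\Omega\cap B(x,2^i\sigma)$ is covered by at most $n_i=(2^{i+2}/\sqrt\mu)^{\mathfrak d}$ sets of diameter at most $r$. Define
$$
C_1=3+\frac5\mu\Big(n_0+\sum_{i\ge1}n_ie^{-4^i/8}\Big),\qquad g=\frac{\mu}{(C_1+2)(L+1)},\qquad \delta=\sigma\sqrt{2\ln(1/g)} .
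$$
Choose $C$ so that the hypotheses imply $K\ge4(V+E)/g^2$ and $h/4\ge(2/g+2)\delta$. In particular, $1/K\le g$.

Let $\pi_t=\min(K,|\mathcal M_t|)/K$ and set
$$
R_t=\pi_t\rho_t,\qquad \phi_t=R_t+\pi_t\Phi/\lambda,\qquad e_t=\pi_t\Delta/\lambda\le1-2\mu .
$$
Then $KR_t$ is the sum of the $K$ largest kernel values, padded with zeros. So $\phi_t$ is nondecreasing in $t$ and takes values in $[0,2]$. Multiplying (2) by $\pi_t$ gives (3) at regular steps.

By Lemma 4.4 there are at most $4(V+E)/g\le gK$ bad entries. They contribute at most $g$ to any value $R_s(z)$. Entries farther than $\delta$ from $z$ also contribute at most $k(\delta)=g$ in total.

*Claim.* Let $x\in\Omega$, $s\le T$ and $\theta\in[0,\mu]$. Suppose that every good $z_t\in B(x,h/4)$ has $\ell_t\le e_{t-1}+\theta$. Then some $y\in\Omega\cap B(x,h/4)$ has $\phi_s(y)\le e_s+\theta+C_1g$.

If no good entry of $\mathcal M_s$ lies within $\delta$ of $x$, then $R_s(x)\le2g$ and we take $y=x$. Otherwise the good entries of $\mathcal M_s$ have a $\delta$-peak $z_t$ with $B(z_t,\delta)\subseteq B(x,h/4)$.

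Consider a subset of $B(z_t,\delta)$ of diameter at most $r$. Suppose it contains $j+1$ good entries with times in $(t,s]$, where $j\le K$, and let $z=z_{t'}$ be the last of these. Using the other $j$ together with the $K-j$ largest terms of $R_t(z)$,
$$
R_{t'-1}(z)\ge\Big(1-\frac jK\Big)R_t(z)+\frac jK\Big(1-\frac\mu2\Big).
$$
Since $R_t(z)\le\ell_{t'}\le1-\mu$, and since $z_t$ is a good peak,
$$
\frac{j\mu}{2K}\le R_{t'-1}(z)-R_t(z)\le\phi_{t'-1}(z)-\phi_t(z)\le\ell_{t'}-b_t\le2g .
$$
Hence $j\le4gK/\mu<K$. The subset therefore contains at most $4gK/\mu+1\le5gK/\mu$ such entries.

Now sum over $B(z_t,\sigma)$ and the annuli with radii $2^{i-1}\sigma$ and $2^i\sigma$. The later good entries within $\delta$ of $z_t$ contribute at most $(C_1-3)g$ to $R_s(z_t)$. The bad entries, the distant entries and $z_t$ itself contribute at most $g$ each. Thus $R_s(z_t)\le R_{t-1}(z_t)+C_1g$. Since $\pi_s\ge\pi_{t-1}$,
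$$
\phi_s(z_t)-e_s=R_s(z_t)-\pi_s\frac{\Delta-\Phi(z_t)}\lambda\le\ell_t-e_{t-1}+C_1g .
$$
This proves the claim with $y=z_t$.

Put $\theta_j=j(C_1+2)g$, so that $\theta_L\le\mu$. We show by induction on $j\le L$ that the hypothesis of the claim holds with $\theta_j$ at every $x\in\Omega_j$. For $j=0$ the ball misses $\mathcal U$ and contains no good entry. For the inductive step, let $x\in\Omega_{j+1}$ and let $z_t\in B(x,h/4)$ be good. Apply the claim with $s=t$ at a point $x'\in\Omega_j$ within $h/2$ of $x$. By (4) and $e_t-e_{t-1}\le1/K\le g$,
$$
\ell_t\le e_t+\theta_j+C_1g+g\le e_{t-1}+\theta_{j+1}.
$$

Finally, let $t<T$ be regular. Apply the claim at $x=z_t\in\Omega_L$ with $s=t$. As $1/T\le g$,
$$
R_t(z_{t+1})\le\ell_{t+1}\le b_t+g\le(1-2\mu)+\theta_L+(C_1+1)g\le1-\mu<k(r).
$$
So fewer than $K$ entries of $\mathcal M_t$ lie within $r$ of $z_{t+1}$. Lemma 4.2 gives $T-E\le K\mathcal P(\mathcal U,r)$, a contradiction. ∎

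### 4.5 Every neighbour count and bandwidth

For small $K$, a few visits saturate an isolated state. We therefore ask that $\Omega$ have no gaps in scale down to a radius $r$.

**(B4)** For every $x\in\Omega$ and $s\in[r,h]$, some $x'\in\Omega$ has $s/2\le\|x-x'\|\le s$.

This holds for every $r$ if $\Omega$ is connected and has diameter greater than $2h$. Define
$$
\omega=\min\Big\{10,\frac{2^{7\mathfrak d+17}}K\Big\},\qquad A=21+\omega L,\qquad N=2KA(V+E),
$$
$$
r_0=\min\Big\{\frac\sigma{25},\frac h{(6N)^4}\Big\},\qquad r=r_0e^{-A/2},\qquad T=K\mathcal P(\mathcal U,r)+E+1 .
$$

**Theorem 4.6 (Bounded sojourn for every $K$).** Let $K\ge1$ and $\sigma>0$ be arbitrary, and assume (B1)–(B4). If
$$
\max\{\Delta/\lambda,\ \chi T\}\le\frac{r^2}{2\sigma^2},
$$
then $S\le K\mathcal P(\mathcal U,r)+E$.

*Proof.* Suppose that $S\ge T$.

*Step 1: a logarithmic potential.* Put $Q_t=2\sigma^2(1-\rho_t)$ if $|\mathcal M_t|\ge K$, and $Q_t=\infty$ otherwise. When finite, $Q_t(z)$ is the mean of $\psi(d)=2\sigma^2(1-k(d))$ over the distances $d$ to the $K$ nearest entries. It is nonincreasing in $t$. The function $\psi$ is increasing, with $\psi(d)\le d^2$ for all $d$ and $\psi(d)\ge\frac34d^2$ for $d\le\sigma$.

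Let $F_t=Q_t-2\sigma^2\Phi/\lambda$, so that $F_t\le Q_t\le F_t+r^2$. Let $\bar F_t$ be $F_t$ clipped to $[r^2,r_0^2]$, and put
$$
\phi_t=\ln(r_0^2/\bar F_t)\in[0,A].
$$
For $0<\theta<A$, the inequality $\phi_t\le\theta$ is equivalent to $F_t\ge r_0^2e^{-\theta}$, and likewise with both inequalities reversed.

The map $F_t\mapsto\phi_t$ is nonincreasing and $r^{-2}$-Lipschitz. So (2) gives (3) at regular steps with $|\mathcal M_t|\ge K$. If $|\mathcal M_t|<K$, then $\ell_{t+1}=0$ and (3) also holds. Take $g=1/K$. By Lemma 4.4, at most $N$ entries are bad.

*Step 2: sparse balls.* For $x\in\Omega$ and $2r\le s\le\min(\sigma,h)$ we claim that
$$
|\mathcal M_t\cap B(x,s)|\le K\quad\Longrightarrow\quad Q_t(y)\ge s^2/200\ \text{ for some }y\in\Omega\cap B(x,s). \tag{5}
$$
Choose $x'\in\Omega$ at distance between $s/4$ and $s/2$ from $x$. The open balls of radius $s/8$ about $x$ and $x'$ are disjoint and lie in $B(x,s)$. One of them contains at most $K/2$ entries. Its centre $y$ has $Q_t(y)\ge\frac12\cdot\frac34(s/8)^2\ge s^2/200$.

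*Step 3: avoiding the bad entries.* Consider a ball $B(x,s)$ with $x\in\Omega$ and $2r\le s\le h$. By (B4) there is $x'\in\Omega$ at distance between $3s/8$ and $3s/4$ from $x$. The balls of radius $s/6$ about $x$ and $x'$ are disjoint and lie in $B(x,s)$.

Starting from $B(x,h/4)$, split in this way $\lfloor\log_2N\rfloor+1$ times. This yields more than $N$ disjoint balls of radius at least $h/(24N^3)\ge27KAr_0$. Hence for some $x_0\in\Omega$, the ball
$$
B_0=B(x_0,27KAr_0)\subseteq B(x,h/4)
$$
contains no bad entry.

*Step 4: a low point survives.* Let $x\in\Omega$ and $10\le\theta\le A-9$. Suppose that all good entries in $B(x,h/4)$ have level at most $\theta$. We show that
$$
\phi_T(y)\le\theta+\omega-1/K\quad\text{for some }y\in\Omega\cap B(x,h/4). \tag{6}
$$
Take $B_0$ from Step 3, and put $K_0=12500\cdot2^{7\mathfrak d}$. Note that $9\min(1,K_0/K)\le\omega-1/K$.

We begin with a coarse bound. Suppose all entries in $B(x_0,r_0)$ have level at most $\theta'\in[1,A-9]$, and put $v=r_0e^{-\theta'/2}$. Each of these entries was stored at a point where $Q\ge v^2$. Then $B(x_0,v/3)$ contains at most $K$ entries, since a further one would have been stored where $Q\le(2v/3)^2$. By (5), some $y$ in this ball has
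$$
F_T(y)\ge v^2/1800-r^2\ge v^2(1/1800-e^{-9})\ge v^2e^{-9}.
$$
Thus $\phi_T(y)\le\theta'+9$. If $K\le K_0$, the choice $\theta'=\theta$ proves (6). If no entry in $B(x_0,r_0)$ has level above $1$, the choice $\theta'=1$ proves (6).

In the remaining case $K>K_0$, and some entry in $B(x_0,r_0)$ has level above $1$. Starting from it, we find a $25r_0$-peak $z_t$ of the good entries with $B(z_t,25r_0)\subseteq B_0$ and $1<\ell_t\le\theta$. Put $u=r_0e^{-\ell_t/2}$, so that $F_{t-1}(z_t)=u^2$. Since $z_t$ is good,
$$
F_t\le u^2e^{1/K}\quad\text{and}\quad Q_t\le3u^2\qquad\text{on }\Omega\cap B(z_t,h). \tag{7}
$$
As $25^2/200>3$, (5) shows that $B_1=B(z_t,25u)$ contains more than $K$ entries of $\mathcal M_t$. So it contains at least $K$ entries of $\mathcal M_{t-1}$.

Cover $\Omega\cap B_1$ by at most $2^{7\mathfrak d}$ subsets of diameter at most $u/2$. Suppose one of them receives ten entries at times in $(t,T]$, and let $z=z_{t'}$ be the tenth. This entry is good, so the peak property gives
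$$
Q_t(z)\ge F_{t'-1}(z)\ge u^2e^{-1/K}\ge u^2/2 .
$$
Using the other nine together with the $K-9$ nearest entries of $\mathcal M_t$,
$$
Q_t(z)-Q_{t'-1}(z)\ge\frac9K\Big(Q_t(z)-\frac{u^2}4\Big)\ge\frac{9u^2}{4K}.
$$
The left side equals $F_t(z)-F_{t'-1}(z)$. By (7), it is at most $u^2(e^{1/K}-e^{-1/K})\le2.1u^2/K$, a contradiction.

So at most $10\cdot2^{7\mathfrak d}$ entries, including $z_t$, arrive in $B_1$ at times in $[t,T]$. From time $t-1$ on, the $K$ entries nearest to $z_t$ lie in $B_1$. An arrival outside $B_1$ therefore leaves $Q(z_t)$ unchanged, and an arrival inside lowers it by at most $625u^2/K$. It follows that
$$
F_T(z_t)\ge u^2\Big(1-\frac{K_0}{2K}\Big),\qquad\text{and so}\qquad \phi_T(z_t)\le\ell_t+\frac{K_0}K .
$$
This proves (6).

*Step 5: propagation.* Put $\theta_j=10+j\omega$, so that $\theta_L=A-11$. For $j\le L$ and $x\in\Omega_j$, all good entries in $B(x,h/4)$ have level at most $\theta_j$. This is vacuous for $j=0$. The inductive step follows from (6), (4) and $\phi_t\le\phi_T$.

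Applying (6) at $x=z_t\in\Omega_L$ now gives $b_t<A-1$. At a regular step, therefore, $\ell_{t+1}<A$ and $Q_t(z_{t+1})>r^2$. So fewer than $K$ entries of $\mathcal M_t$ lie within $r$ of $z_{t+1}$. Lemma 4.2 gives $T-E\le K\mathcal P(\mathcal U,r)$, a contradiction. ∎

**Corollary 4.7 (Rates).** Fix $\mathfrak d$ and $\mu$. With the smallest admissible $K$ and the largest admissible $\sigma$, Theorem 4.5 gives
$$
S=O\big(V(V+E)\,L^{2+\mathfrak d}\ln^{\mathfrak d/2}(2L)\big).
$$
With $\sigma=h$, Theorem 4.6 gives $S\le\mathrm{poly}(K,L,V,E)\,e^{O(L/K)}$ for depths up to $\lambda e^{-O(L/K)}/\mathrm{poly}(K,L,V,E)$.

*Proof.* The trap is covered by $V$ balls of radius $h$. By doubling, $\mathcal P(\mathcal U,s)\le V(4h/s)^{\mathfrak d}$ for $s\le h$. Substitute the two radii. ∎

The bandwidth rules of Zhao et al. can be accommodated by taking $\sigma$ to be their floor.

**Proposition 4.8 (Adaptive bandwidth).**
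(a) Let $\sigma_t$ be the maximum of $\sigma$ and $\beta$ times the median of the last $W$ distances $\mathrm{dist}(z_i,\mathcal M_{i-1})$. Then $\sigma_t\ne\sigma$ at no more than $W(\mathcal P(\mathcal U,\sigma/\beta)+1)$ stay steps. Both theorems apply with this number added to $E$.

(b) Let $\sigma_t$ be the maximum of $\sigma$ and $\tau\le2$ times the median of $\mathrm{dist}(\hat z(a),\mathcal M_t)$ over the candidates. Suppose that base costs at a step differ by at most $\lambda c_t/20$, and that $\|\hat z(a_t^\star)-z_{t+1}\|\le\varepsilon$. Then Theorem 4.6 holds without counting the steps with $\sigma_t>\sigma$ in $E$.

*Proof.* (a) If $t\ge W$ and $\sigma_t>\sigma$, one of the last $W$ latents was farther than $\sigma/\beta$ from all earlier ones. The visit contains at most $\mathcal P(\mathcal U,\sigma/\beta)$ such latents, and each accounts for at most $W$ steps.

(b) At such a step some candidate is at least $\sigma_t/2$ from the memory. By (1), the selected repulsion is at most $e^{-1/8}+1/20$. Reducing the bandwidth to $\sigma$ cannot increase it, and $\varepsilon/\sigma\le1/1250$. So $\rho_t(z_{t+1})\le0.94$, which gives $F_t(z_{t+1})\ge r_0^2$ and $\ell_{t+1}=0$. Both (3) and the conclusion of Step 5 therefore hold at this step. ∎

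### 4.6 Tightness

**Theorem 4.9 (The exponent $L/K$ is necessary).** Let $K\ge1$, $L\ge5$, $\Delta\ge0$ and $\lambda,\sigma,h>0$. There is a finite Euclidean instance satisfying (B1)–(B4), with $\mathfrak d=6$, $V\le L$, $E=2KL$ and $\varepsilon=\eta=0$, on which some run of (1) has
$$
S\ge K\big(2^{(L-5)/(2K)}-2\big).
$$
If $\Delta>\lambda(h/\sigma)^2\,2^{-L/K}$, this run has $S=\infty$.

*Proof.* *The space.* Let $n$ be large. Give $X=\{0,1\}^n$ the metric in which distinct strings with longest common prefix of length $p$ are at distance $d_p=(h/4)2^{-p}$. Put $d_n=0$. This metric is Euclidean: send $\xi$ to $\sum_{m=1}^n v_m\mathbf e_{\xi_1\dots\xi_m}$, where the vectors $\mathbf e$ are orthonormal and $2v_m^2=d_{m-1}^2-d_m^2$.

Let $\Omega=\{0,h/2,\dots,Lh/2\}\times X$. Call the copies of $X$ *rooms* $0,\dots,L$, and let $\mathcal U$ consist of rooms $1,\dots,L$. Then $\mathcal U\subseteq\Omega_L$ and $V\le L$. The part of $\Omega$ in a ball of radius $s$ splits, in each factor, into at most eight pieces of diameter at most $s/4$. So we may take $\mathfrak d=6$. Every point has others at distances $h/2,h/4,\dots,d_{n-1}$. Since $r$ does not depend on $n$, (B4) holds for large $n$.

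The candidates are exact moves to all points in rooms whose index is within two of the current one. Let $\Phi=0$ on room $L$ and $\Phi=\Delta$ elsewhere, and let $\mathcal C_0/c_t$ equal $\Phi$ up to an additive constant. EKR then maximises the *score* $1-\rho_t-\Phi/\lambda$.

*One room.* Let $\xi^q$ list the binary digits of $q$, least significant first (the van der Corput order). Initially each room of $\mathcal U$ holds $\xi^0,\dots,\xi^{2K-1}$, and $z_0$ is one of these entries in room $L$. The $K$ entries nearest to a point of $\mathcal U$ always lie in its own room.

Suppose a room holds $\xi^0,\dots,\xi^{q-1}$. Let $N_m(\xi)$ count its entries that share their first $m$ digits with $\xi$, and put $w_m=k(d_m)-k(d_{m-1})>0$. Of the $K$ entries nearest to $\xi$, exactly $(K-N_m(\xi))_+$ share fewer than $m$ initial digits with it. Hence
$$
1-\rho(\xi)=\frac1K\sum_{m=1}^n w_m\big(K-N_m(\xi)\big)_+ .
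$$
We have $N_m(\xi)\ge\lfloor q/2^m\rfloor$, with equality for all $m$ at $\xi=\xi^q$. So $\xi^q$ maximises $1-\rho$ in the room, with value
$$
\gamma(q)=\frac1K\sum_{m=1}^n w_m\big(K-\lfloor q/2^m\rfloor\big)_+ .
$$
This is nonincreasing in $q$.

For $p\ge0$, write $p=(j-1)K+i$ with $j\ge1$ and $0\le i<K$, and put $q_p=(K+i)2^j$. On $[q_p,q_{p+1})$ the terms with $m\le j$ vanish and the others are constant. Thus $\gamma$ is constant on this block, which has length $2^j\ge2$. Since $j\ge p/K$,
$$
q_p\ge K2^{p/K},\qquad \gamma(q_p)\le1-k(d_j)\le\frac{h^2}{32\sigma^2}4^{-p/K}. \tag{8}
$$

*The run.* Put $\bar p=\lfloor L/2\rfloor-2\ge(L-5)/2$. At the start of phase $p\le\bar p$, the agent is in room $L-1$ or $L$, and rooms $2p+1,\dots,L-1$ each hold exactly $\xi^0,\dots,\xi^{q_p-1}$. This is true for $p=0$. For $p<\bar p$, the phase has three parts.

1. While some point of room $L$ scores more than $\gamma(q_p)-\Delta/\lambda$, select the best point of room $L$. If this never ends, then $S=\infty$ and we are done.
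2. Visit rooms $L-1,L-2,\dots,2p+3$, adding the next string once in each.
3. Visit rooms $2p+3,\dots,L-1$, adding strings in order until each holds $q_{p+1}$ entries.

Part 3 adds at least one entry in each room, because the block has length at least two. Throughout the phase, all candidates lie in rooms numbered at least $2p+1$. Each move in part 1 has the best score. In parts 2 and 3, every candidate scores at most $\gamma(q_p)-\Delta/\lambda$, and the selected one attains this value. So every move obeys (1), and the starting condition of phase $p+1$ holds.

By the start of phase $\bar p$, room $L-1$ alone has received $q_{\bar p}-2K$ entries. With (8), this gives the bound on $S$. Also by (8), $\gamma(q_{\bar p})\le(h/\sigma)^22^{-L/K}$. If $\Delta/\lambda$ exceeds this, every candidate outside room $L$ now has a negative score. Scores in room $L$ are never negative, so the agent stays there forever. ∎

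### 4.7 Discussion

The table compares the guarantees. Its last row takes $\sigma=h$ and fixed $\mathfrak d\ge6$, and suppresses polynomial factors.

| Result | Exit | Depth capacity | Sojourn |
|---|---|---|---|
| Zhao et al. (2026) | on offer at every step | $\lambda/K$ | $\le\mathcal P$ |
| Prop. 4.3 | on offer at every step | $j\lambda/K$, any $j\le K$ | $\le j\mathcal P$ |
| Thm. 4.5 (large $K$, narrow kernel) | $L$ moves away | $\lambda$ (optimal) | $\le K\mathcal P+E$ |
| Thms. 4.6 and 4.9 (any $K$) | $L$ moves away | $\lambda e^{-\Theta(L/K)}$ | $e^{\Theta(L/K)}$ in the worst case |

For distant exits, the effect of $K$ is the opposite of what the capacity $\lambda/K$ suggests. With $K$ fixed, EKR can take exponential time even under a flat base cost and an exact model. With $K$ of order $L/\log L$, the sojourn is polynomial.

## 5 Limitations

**Accurate local search.** Theorems 4.5 and 4.6 replace the one-step exit by a different requirement: near-optimality among all short moves, with $\chi$ at most the inverse of the sojourn bound. We do not know the best tolerance.

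**Memory.** Every latent must be kept. Proposition 4.1 rules out the gate for $K\ge2$, and we do not treat eviction.

**Constants.** The constants are large and exponential in $\mathfrak d$. The bounds identify worst-case scaling and do not predict benchmark escape times at $K=3$.

**Ties.** Theorem 4.9 uses a prescribed initial memory and unfavourable tie-breaking. Randomised selection may do better.

## 6 Conclusion

Ungated EKR with accurate short moves escapes traps whose exit is many moves away. With a narrow kernel and enough neighbours, it does so in polynomial time at depths arbitrarily close to $\lambda$. In general, the ratio $L/K$ determines both the worst-case sojourn and the guaranteed depth.
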